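# A Short Convergence Proof for an Approximate Proximal Point Algorithm for Maximal Monotone Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the strong convergence theorem of Huang, Liu, and Gao for their approximate proximal point algorithm. As in that theorem, the operator is maximal monotone on a Hilbert space and has a zero, the proximal parameters tend to infinity, the errors are summable, and the anchor weights tend to zero with divergent sum. The proof rests on one observation: each ball of positive radius around the zero nearest to the anchor is invariant under the anchored proximal step once the proximal parameter is large. No preliminary bound on the iterates is required. The relative error criterion and the summability of the correction weights turn out to be unnecessary.

## 1. Introduction

Consider a maximal monotone operator $T:H\to 2^H$ on a real Hilbert space $H$ and the problem of solving

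$$0\in T(x). \tag{1.1}$$

The proximal point algorithm of Martinet [1] and Rockafellar [2] treats (1.1) by iterating the resolvents $J_t=(I+tT)^{-1}$. Güler [3] showed that its iterates may converge weakly without converging strongly. Using the anchoring device of Halpern [4], Kamimura and Takahashi [5] and Xu [6] obtained strong convergence for schemes of the form

$$u^{k+1}=\lambda_k u+(1-\lambda_k)J_{\beta_k}u^k+r^k, \tag{1.2}$$

provided that (1.1) is solvable, $\beta_k\to\infty$, $\lambda_k\to0$, $\sum\lambda_k=\infty$, and $\sum\|r^k\|<\infty$. Zhou et al. [7] and Qin et al. [8] combined the anchor $u$ with a projection step. Huang et al. [9] then introduced an adaptive stepsize into that step and proved strong convergence of the resulting method [9, Theorem 3.6].

The standard analysis of such schemes, of which Pinto [10, Section 2] gives an outline, has three stages. One first bounds the iterates. One next studies their asymptotic behavior to obtain

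$$\limsup_{k\to\infty}\,\langle u-z,u^k-z\rangle\le0, \tag{1.3}$$

where $z$ is the zero nearest to $u$. Finally, one expands $\|u^{k+1}-z\|^2$ and applies a lemma on real sequences due to Liu [11] or Xu [6]. The identity $z=\lim_{t\to\infty}J_tu$ is a separate theorem of Bruck [12]. The proof in [9] uses all of these ingredients, and boundedness estimates and sequence lemmas remain the tools of recent work such as [13].

In this paper, we prove the theorem of [9] by measuring the distance from the proximal iterates to a small fixed ball around $z$. Since the ball is invariant, this distance is multiplied by at most $1-\lambda_k$ at each sufficiently late step, up to a summable error. The boundedness stage, the estimate (1.3), and the recursion for squared distances all disappear, and a product of contraction factors takes the place of the sequence lemma. Bruck's theorem is a special case of the invariance, so it needs no separate argument. Beyond elementary Hilbert space theory, the proof quotes only Minty's theorem on resolvents.

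Section 2 collects the background, and Section 3 contains the algorithm and the proof. Section 4 records two applications, and Section 5 concludes.

Throughout, $Z=T^{-1}0$ is assumed to be nonempty, and $C$ is a nonempty closed convex subset of $H$.

## 2. Preliminaries

This section fixes the terminology and recalls two standard facts.

**Definition 2.1.** An operator $T:H\to2^H$ is *monotone* if $\langle a-a',b-b'\rangle\ge0$ whenever $b\in T(a)$ and $b'\in T(a')$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

**Definition 2.2.** For a nonempty closed convex set $K\subset H$, the *projection* $P_Kx$ is the point of $K$ nearest to $x$.

The projection is nonexpansive, that is, $\|P_Kx-P_Kx'\|\le\|x-x'\|$. We also use that bounded sequences in $H$ have weakly convergent subsequences and that closed balls are weakly closed.

**Lemma 2.3** (see [14]). *If $T$ is maximal monotone and $t>0$, then $J_t=(I+tT)^{-1}$ is a single-valued nonexpansive map defined on all of $H$.*

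By definition, $q=J_tx$ means that $(x-q)/t\in T(q)$.

**Lemma 2.4.** *Let $T$ be maximal monotone. Then $Z$ is closed and convex. If $w_n\in T(q_n)$, $\|w_n\|\to0$, and $q_n\rightharpoonup p$, then $p\in Z$.*

*Proof.* By maximal monotonicity, $p\in Z$ if and only if

$$\langle a-p,b\rangle\ge0\quad\text{whenever } b\in T(a). \tag{2.1}$$

These inequalities define a closed convex set. For the second assertion, monotonicity gives $\langle a-q_n,b\rangle\ge\langle a-q_n,w_n\rangle$, and (2.1) follows in the limit. $\square$

## 3. The Algorithm and Convergence Analysis

We first recall the method.

**Algorithm 3.1** (see [9]). Choose $u,u^0\in C$ and positive numbers $\beta_k\to\infty$. At step $k$, take $\tilde u^k\in C$ and $e^k\in H$ with

$$u^k+e^k\in\tilde u^k+\beta_kT(\tilde u^k),\quad\text{that is,}\quad \tilde u^k=J_{\beta_k}(u^k+e^k), \tag{3.1}$$

and

$$\|e^k\|\le\eta_k\|u^k-\tilde u^k\|,\qquad\sup_k\eta_k<1. \tag{3.2}$$

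Put

$$d^k=u^k-\tilde u^k+e^k,\qquad \alpha_k=\frac{\langle u^k-\tilde u^k,d^k\rangle}{\|d^k\|^2}, \tag{3.3}$$

with $\alpha_k$ arbitrary if $d^k=0$, and set

$$u^{k+1}=\lambda_ku+\delta_kP_C(u^k-\alpha_kd^k)+\gamma_k\tilde u^k. \tag{3.4}$$

The weights $\lambda_k,\delta_k,\gamma_k\in[0,1]$ obey

- (i) $\lambda_k+\delta_k+\gamma_k=1$;
- (ii) $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$;
- (iii) $\sum_k\delta_k<\infty$.

From now on, $z=P_Zu$, which exists by Lemma 2.4. The analysis needs one lemma, in which the iterates play no role.

**Lemma 3.2.** *Let $\varepsilon>0$ and $B=\{y\in H:\|y-z\|\le\varepsilon\}$. There is $t_0>0$ such that*

$$J_t\bigl(\lambda u+(1-\lambda)y\bigr)\in B\qquad\text{for all } t\ge t_0,\ \lambda\in[0,1],\ y\in B. \tag{3.5}$$

*Proof.* Let $x=\lambda u+(1-\lambda)y$ with $\lambda\in[0,1]$ and $y\in B$, and suppose that $q=J_tx$ lies outside $B$. Since $(x-q)/t\in T(q)$ and $0\in T(z)$, monotonicity gives

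$$0\le\langle x-q,q-z\rangle=\lambda\langle u-q,q-z\rangle+(1-\lambda)\langle y-q,q-z\rangle. \tag{3.6}$$

The last inner product is at most $\varepsilon\|q-z\|-\|q-z\|^2<0$. Hence $\langle u-q,q-z\rangle\ge0$, and so

$$\|u-q\|^2\le\|u-z\|^2-\|q-z\|^2\le\|u-z\|^2-\varepsilon^2. \tag{3.7}$$

If the lemma fails, there are such points $x_n$ and $q_n=J_{t_n}x_n$ with $t_n\to\infty$. The $x_n$ are bounded because $B$ is, and the $q_n$ are bounded by (3.7). Thus $(x_n-q_n)/t_n\to0$, and by Lemma 2.4 a subsequence of $\{q_n\}$ converges weakly to some $p\in Z$. Closed balls being weakly closed, (3.7) yields $\|u-p\|^2\le\|u-z\|^2-\varepsilon^2$. This contradicts the choice of $z$ as the zero nearest to $u$. $\square$

We can now prove [9, Theorem 3.6].

**Theorem 3.3.** *Let $T$ be maximal monotone with $Z\ne\emptyset$, and run Algorithm 3.1 with $\sum_k\|e^k\|<\infty$. Then, in norm,*

$$\lim_{k\to\infty}u^k=\lim_{t\to\infty}J_tu=P_Zu.$$

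*The conclusion remains true when (3.2) and (iii) are omitted.*

*Proof.* We establish three claims, without using (3.2) or (iii).

*Claim 1. $J_tu\to z$ as $t\to\infty$.*

This is Lemma 3.2 with $\lambda=1$, since $\varepsilon$ is arbitrary.

*Claim 2. For every $k$,*

$$\|u^{k+1}-\lambda_ku-(1-\lambda_k)\tilde u^k\|\le\|e^k\|. \tag{3.8}$$

By (3.3), $\alpha_k$ minimizes $\|u^k-\tilde u^k-\alpha d^k\|$ over $\alpha\in\mathbb R$, and the value at $\alpha=1$ is $\|e^k\|$. By (i), (3.4), and $P_C\tilde u^k=\tilde u^k$, the left side of (3.8) is therefore

$$\delta_k\|P_C(u^k-\alpha_kd^k)-P_C\tilde u^k\|\le\|u^k-\tilde u^k-\alpha_kd^k\|\le\|e^k\|.$$

*Claim 3. $u^k\to z$ as $k\to\infty$.*

Fix $\varepsilon>0$, let $B$ be the ball of Lemma 3.2, and let $s_k=\|\tilde u^k-P_B\tilde u^k\|$ be the distance from $\tilde u^k$ to $B$. For large $k$, the lemma places the point $J_{\beta_{k+1}}(\lambda_ku+(1-\lambda_k)P_B\tilde u^k)$ in $B$. Compare this point with $\tilde u^{k+1}=J_{\beta_{k+1}}(u^{k+1}+e^{k+1})$. Nonexpansiveness and (3.8) give

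$$
\begin{aligned}
s_{k+1}&\le\|u^{k+1}+e^{k+1}-\lambda_ku-(1-\lambda_k)P_B\tilde u^k\|\\
&\le(1-\lambda_k)s_k+\|e^k\|+\|e^{k+1}\|.
\end{aligned}
\tag{3.9}
$$

Consequently, for all large $m$ and all $n>m$,

$$s_n\le s_m\prod_{k=m}^{n-1}(1-\lambda_k)+2\sum_{k=m}^\infty\|e^k\|. \tag{3.10}$$

The product tends to zero as $n\to\infty$ because $\sum\lambda_k=\infty$. Letting $n\to\infty$ and then $m\to\infty$ shows that $s_n\to0$, so $\limsup_n\|\tilde u^n-z\|\le\varepsilon$. As $\varepsilon$ is arbitrary, $\tilde u^k\to z$. Since $\lambda_k\to0$ and $e^k\to0$, (3.8) gives $u^k\to z$. $\square$

The next remark relates the argument to earlier ones.

**Remark 3.4.** Claim 2 shows that Algorithm 3.1 is an instance of (1.2) with $\|r^k\|\le2\|e^k\|$. The convergence established through Lemma 3.2 and Claim 3 is thus, in substance, that of [5, 6], and the contribution here is the way it is proved. Several ingredients have precedents.

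- The map in (3.5) is the step of Xu's regularization method [15], whose equivalence with (1.2) is known from the work of Boikanyo and Moroşanu [16].
- Combining an inequality such as (3.7) with a weak limit is a classical way to identify a nearest solution. It is familiar from proofs of Bruck's theorem and is used by Solodov and Svaiter [17].
- An unsquared estimate resembling (3.9) appears in [16]; see also [18, Lemma 2.4]. There the iterates are compared with a moving sequence of fixed points of contractions, under the assumptions $\beta_k\to\beta\in(0,\infty)$ and $|\lambda_{k+1}-\lambda_k|=o(\lambda_k^2)$. Comparison with a fixed invariant ball leaves no such movement to control.

**Remark 3.5.** The same proof allows $\beta_k\to\infty$ to be replaced by $\sqrt{\lambda_k}/\beta_{k+1}\to0$. Indeed, for $x$ and $q\notin B$ as in the proof of Lemma 3.2, (3.6) and convexity of the squared norm give

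$$\|x-q\|^2\le\|x-z\|^2-\|q-z\|^2\le\lambda\|u-z\|^2+(1-\lambda)\varepsilon^2-\varepsilon^2\le\lambda\|u-z\|^2.$$

Hence $\|x-q\|/t\le\|u-z\|\sqrt\lambda/t$, and the same contradiction proves the inclusion in (3.5) whenever $\sqrt\lambda/t$ is sufficiently small. This is all that Claims 1 and 3 require. In view of (ii), the condition covers $\inf_k\beta_k>0$, a case known for (1.2); see Wang and Cui [19].

## 4. Applications

This section specializes Theorem 3.3 to the two problem classes discussed in [9]. In both statements, $u,u^0\in C$, $0<\beta_k\to\infty$, $\sum\|e^k\|<\infty$, and $u^{k+1}$ is given by (3.3) and (3.4) with weights in $[0,1]$ satisfying (i) and (ii).

We begin with convex programming.

**Theorem 4.1.** *Let $f:H\to(-\infty,+\infty]$ be a proper closed convex function that attains a finite minimum over $C$. If*

$$\tilde u^k=\operatorname*{argmin}_{x\in C}\Bigl\{f(x)+\frac1{2\beta_k}\|x-u^k-e^k\|^2\Bigr\}, \tag{4.1}$$

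*then $\{u^k\}$ converges strongly to the minimizer of $f$ over $C$ nearest to $u$.*

*Proof.* Let $g=f$ on $C$ and $g=+\infty$ elsewhere. Then $g$ is proper, closed, and convex, so $T=\partial g$ is maximal monotone by Moreau's theorem [20]. Its zeros are the minimizers of $f$ over $C$, and (3.1) is the optimality condition for (4.1). Theorem 3.3 applies. $\square$

Next, given $F:C\to2^H$, the generalized variational inequality asks for $x\in C$ and $\xi\in F(x)$ with

$$\langle\xi,y-x\rangle\ge0\quad\text{for all } y\in C. \tag{4.2}$$

Write $N_C$ for the normal cone operator of $C$.

**Theorem 4.2.** *Suppose that $F+N_C$ is maximal monotone and that (4.2) has a solution. If*

$$\tilde u^k=P_C(u^k+e^k-\beta_k\xi^k),\qquad\xi^k\in F(\tilde u^k), \tag{4.3}$$

*then $\{u^k\}$ converges strongly to the solution $x$ of (4.2) nearest to $u$.*

*Proof.* The solutions of (4.2) are the zeros of $T=F+N_C$. Since $q=P_Cv$ is equivalent to $v-q\in N_C(q)$, relation (4.3) gives (3.1) with $\tilde u^k\in C$. Theorem 3.3 applies. $\square$

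## 5. Conclusion

This paper derives the strong convergence theorem of [9] from the invariance of balls around the zero nearest to the anchor. That one property gives both the limit of the resolvents and the limit of the iterates. The projection step is handled by a single inequality, because its stepsize is a least squares coefficient. With the remaining hypotheses of [9] in force, neither the relative error criterion nor the summability of $\{\delta_k\}$ is needed.
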